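\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,mathrsfs}

\def\RR{{\mathbb R}}
\def\CC{{\mathbb C}}
\def\Ex#1{{\mathbb E}\left\{#1\right\}}
\def\dd{\,\mathrm{d}}
\def\ii{\mathrm{i}}
\def\ccA{{\mathscr A}}
\def\ccD{{\mathscr D}}
\def\ccS{{\mathscr S}}
\def\cW{{\mathcal W}}
\def\tcW{\widetilde{\mathcal W}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the wavelet approximation theorem for deformed stationary signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Meynard and Torr\'esani on the wavelet transform of a time warped and amplitude modulated stationary signal. The problem is reduced to a single sine wave, whose squared warping error is given by an algebraic identity. One elementary integral then yields the error bound, with the original hypotheses, exponents and constants. A still shorter argument in the time domain loses a factor less than $3$ in one constant, and covers a wider range of exponents.
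\end{abstract}

\begin{IEEEkeywords}
Nonstationary signals, time warping, amplitude modulation, wavelet analysis, error bounds
\end{IEEEkeywords}

\section{Introduction}

Many nonstationary sounds, such as those of an accelerating engine or of a moving source, can be described as a stationary random signal played with a varying clock and a varying gain. Over the duration of a narrow wavelet, the clock is almost affine and the gain almost constant. The wavelet transform of the sound should therefore be close to a displaced and rescaled copy of the wavelet transform of the stationary signal.

Clerc and Mallat~\cite{CM} used this principle to estimate deformations. Omer and Torr\'esani~\cite[Theorem~2]{OT} bounded the mean square error of the approximation for time warped circular Gaussian signals, in terms of a spectral moment taken over the whole real line. Their proof splits the warping error into two terms, estimates them separately, and minimizes over an auxiliary parameter. Meynard and Torr\'esani~\cite[Theorem~1]{MT} treated real signals with amplitude modulation. Their bound has explicit constants and involves the moment over positive frequencies only. It is the basis of the JEFAS algorithm. Its proof is placed in a supplementary file, and is described in~\cite{MT} as an extension of that of~\cite{OT}. We have not had access to this file, so our point of comparison is the method of~\cite{OT}. Later works~\cite{MT23,PM} refer to these two papers for the error bound.

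In this paper, we prove the theorem of~\cite{MT} exactly as it is stated there. Probability is used once, to replace the random signal by a sine wave. The warping error is then handled in one piece, and there is no parameter to optimize. We keep from~\cite{CM,OT,MT} the comparison of the warping function with its tangent line, and the Taylor bounds that go with it. The new ingredient is an identity showing that the interference between two opposite frequencies is essentially a derivative. It gives the stated constant, which cannot be reached by taking absolute values at each frequency (Remark~\ref{rem:pair}). We also show that, if a numerical factor is tolerated in that constant, no spectral decomposition of the error is needed at all.

Section~\ref{se:notations} fixes the notations. Section~\ref{se:main} contains the theorem, its complete proof, and the time domain variant. Two complements, on which the proof of the theorem does not depend, are given in the appendix.

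\section{Notations and background}
\label{se:notations}

\subsection{Random signals and stationarity}

As in the model of~\cite{MT}, $X$ is a real, zero-mean, second order stationary process, with variance $\sigma_X^2$ and nonnegative power spectrum $\ccS_X\in L^1(\RR)$:
\[
\Ex{X_tX_{t'}}=\int_\RR \ccS_X(\xi)\,e_\xi(t-t')\dd\xi\,,\qquad e_\xi(t)=e^{2\ii\pi\xi t}\,.
\]
Since $X$ is real, $\ccS_X$ is even, and $\int_0^\infty\ccS_X=\sigma_X^2/2$. Integrals without limits are taken over $\RR$.

The process $X$ is bounded and continuous in mean square. A linear form $L(x)=\int x\phi$ with $\phi\in L^1(\RR)$ thus defines a second order random variable $L(X)$, and Fubini's theorem gives
\begin{equation}
\label{fo:variance}
\Ex{|L(X)|^2}=\int_0^\infty N(\xi)^2\,\ccS_X(\xi)\dd\xi\,,\qquad
N(\xi)=\sqrt{|L(e_\xi)|^2+|L(e_{-\xi})|^2}\,.
\end{equation}

\subsection{Wavelet transform}

Fix $q>1$ and a complex valued wavelet $\psi$. The wavelet transform of $X$ is
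\[
\cW_X(s,\tau)=\langle X,\psi_{s\tau}\rangle=\int X_t\,\overline{\psi_{s\tau}(t)}\dd t\,,\qquad
\psi_{s\tau}(t)=q^{-s/2}\psi\left(q^{-s}(t-\tau)\right).
\]
The decay of $\psi$ will be exploited through the formula
\begin{equation}
\label{fo:integral}
\int\min\left(z|y|^j,|y|^{-k}\right)\dd y=2\left(\frac1{j+1}+\frac1{k-1}\right)z^{\frac{k-1}{j+k}}
\qquad (z\ge0,\ j\ge0,\ k>1)\,.
\end{equation}
For $z>0$, it follows by integrating on both sides of the crossing point $|y|=z^{-1/(j+k)}$.

\subsection{Amplitude modulation, time warping}

Let $a\in C^1$ and $\gamma\in C^2$ satisfy $0<c_a\le a\le C_a<\infty$ and $0<c_\gamma\le\gamma'\le C_\gamma<\infty$. The associated operators are
\[
\ccA_ax(t)=a(t)x(t)\,,\qquad \ccD_\gamma x(t)=\sqrt{\gamma'(t)}\,x(\gamma(t))\,.
\]
Given $\tau$, let $\ell(t)=\gamma(\tau)+\gamma'(\tau)(t-\tau)$ be the tangent line of $\gamma$, and write $M=\|\gamma''\|_\infty$. By Taylor's inequality,
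\begin{equation}
\label{fo:taylor}
|\gamma(t)-\ell(t)|\le\frac M2(t-\tau)^2\,,\qquad
\left|\sqrt{\gamma'(t)}-\sqrt{\gamma'(\tau)}\right|\le\frac{M|t-\tau|}{2\sqrt{c_\gamma}}\,.
\end{equation}

\section{Joint approximation of time warping and amplitude modulation}
\label{se:main}

\subsection{Model and approximations}

The observed signal is $Y=\ccA_a\ccD_\gamma X$. Its wavelet transform is compared with
\begin{equation}
\label{fo:approx}
\tcW_Y(s,\tau)=a(\tau)\,\cW_X\left(s+\log_q\gamma'(\tau),\gamma(\tau)\right)
=a(\tau)\,\langle\ccD_\ell X,\psi_{s\tau}\rangle\,,
\end{equation}
where the second equality is the change of variable $y=\ell(t)$.

\begin{theorem}[Meynard and Torr\'esani~\cite{MT}]
\label{th:main}
Suppose that $|\psi(t)|\le1/(1+|t|^\beta)$ with $\beta>2$. Set $\rho=\frac{\beta-1}{\beta+2}$ and $\mu=\frac{\beta-4}{\beta+2}$, and suppose that
\[
I_X^{(\rho)}=\left(\int_0^\infty\xi^{2\rho}\ccS_X(\xi)\dd\xi\right)^{1/2}<\infty\,.
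\]
Then $\varepsilon=\cW_Y-\tcW_Y$ is a second order complex random field, and for all $s,\tau\in\RR$,
\begin{equation}
\label{fo:main}
\Ex{|\varepsilon(s,\tau)|^2}\le C_a^2q^{3s}\left(K_1\|\gamma''\|_\infty+K_2q^{\mu s}\|\gamma''\|_\infty^\rho+K_3\|a'\|_\infty\right)^2,
\end{equation}
where
\[
K_1=\frac{\beta\sigma_X}{2(\beta-2)\sqrt{c_\gamma}}\,,\qquad
K_2=I_X^{(\rho)}\left(\frac\pi2\right)^\rho\sqrt{C_\gamma}\,\frac4{3\rho}\,,\qquad
K_3=\frac{\sqrt{C_\gamma}\,\beta\sigma_X}{(\beta-2)c_a}\,.
\]
\end{theorem}

\subsection{Proof of the error bound}
\label{sse:proof}

Translating $a$ and $\gamma$, we may take $\tau=0$. Let $w(t)=q^{-s/2}/(1+|q^{-s}t|^\beta)$, so that $|\psi_{s0}|\le w$.

\medskip
\textit{(a) Reduction to a sine wave.}
By~\eqref{fo:approx}, $\varepsilon(s,0)=L(X)$, where
\[
L(x)=\langle a\,\ccD_\gamma x-a(0)\,\ccD_\ell x,\psi_{s0}\rangle\,.
\]
After the changes of variable $y=\gamma(t)$ and $y=\ell(t)$, this form has an integrable kernel. Hence $\varepsilon(s,0)$ is second order, and~\eqref{fo:variance} applies. We assume $\sigma_X>0$ and $M,\|a'\|_\infty<\infty$, since otherwise~\eqref{fo:main} is trivial.

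Fix $\xi>0$. As $N(\xi)$ is a Euclidean norm in $\CC^2$, it equals $|L(x)|$ for some $x=c_+e_\xi+c_-e_{-\xi}$ with $|c_+|^2+|c_-|^2=1$. Since $|x|\le\sqrt2$,
\begin{equation}
\label{fo:reduction}
N(\xi)\le\sqrt{2C_\gamma}\,\|a'\|_\infty\int|t|\,w+C_a\int|f|\,w\,,\qquad\hbox{where } f=\ccD_\gamma x-\ccD_\ell x\,.
\end{equation}

\medskip
\textit{(b) Energy of the warping error.}
Put $\omega=2\pi\xi$, $u=e^{\ii\omega\gamma}$, $v=e^{\ii\omega\ell}$, $b=\sqrt{\gamma'}$ and $b_0=b(0)$. Then $f=c_+g+c_-\overline g$ with $g=bu-b_0v$. Therefore $|f|^2=|g|^2+\mathrm{Re}(\kappa g^2)$, where $\kappa=2c_+\overline{c_-}$ has modulus at most $1$. Since $u'=\ii\omega b^2u$ and $v'=\ii\omega b_0^2v$, expanding both sides shows that
\begin{equation}
\label{fo:identity}
|g|^2=(b-b_0)^2+bb_0|u-v|^2\,,\qquad
g^2=(b-b_0)^2uv+\frac{\left((u-v)^2\right)'}{2\ii\omega}\,.
\end{equation}
By~\eqref{fo:taylor}, $(b-b_0)^2\le M^2t^2/(4c_\gamma)$ and $|u-v|\le n$, where $n(t)=\min(2,\omega Mt^2/2)$. Integrating~\eqref{fo:identity}, we get for every $T>0$
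\[
\int_{-T}^T|f|^2\le\int_{-T}^T\left(\frac{M^2t^2}{2c_\gamma}+C_\gamma n^2\right)+\frac{n(T)^2}{\omega}\,.
\]
The last term equals $\frac2\omega\int_0^Tnn'$, which is at most $\int_{-T}^TM|t|\,n$. As $c_\gamma\le C_\gamma$, it is absorbed by completing the square:
\begin{equation}
\label{fo:energy}
\int_{-T}^T|f|^2\le\int_{-T}^Tm^2\,,\qquad\hbox{where } m(t)=\frac{M|t|}{\sqrt{2c_\gamma}}+\sqrt{C_\gamma}\,n(t)\,.
\end{equation}

\medskip
\textit{(c) Integration against the wavelet.}
If $M>0$, the function $w/m$ is even and decreases to $0$ on $(0,\infty)$. Each set $\{w/m>\lambda\}$, $\lambda>0$, is thus an interval $(-T,T)$, up to the origin. Writing~\eqref{fo:energy} on this interval and integrating over $\lambda$ gives $\int|f|^2w/m\le\int mw$ (this is the argument of Hardy's lemma, see~\cite[Ch.~2]{BS}). By the Cauchy--Schwarz inequality,
\begin{equation}
\label{fo:weighted}
\int|f|\,w\le\left(\int|f|^2\frac wm\right)^{1/2}\left(\int mw\right)^{1/2}\le\int mw\,.
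\end{equation}
If $M=0$, then $f=m=0$ and the same bound holds.

Now set $t=q^sy$ and $z=\frac\pi2\xi Mq^{2s}$, so that $n(t)=2\min(1,zy^2)$. Formula~\eqref{fo:integral} gives
\begin{align}
\label{fo:moment}
\int|t|\,w&\le q^{3s/2}\int\min\left(|y|,|y|^{1-\beta}\right)\dd y=\frac{\beta}{\beta-2}\,q^{3s/2}\,,\\
\nonumber
\int n\,w&\le2q^{s/2}\int\min\left(zy^2,|y|^{-\beta}\right)\dd y=\frac4{3\rho}\,q^{s/2}z^\rho\,.
\end{align}
Insert these bounds and~\eqref{fo:weighted} into~\eqref{fo:reduction}. Since $c_a\le C_a$ and $2\rho=1+\mu$, we obtain
\[
N(\xi)\le C_aq^{3s/2}\left(\left(K_1M+K_3\|a'\|_\infty\right)\frac{\sqrt2}{\sigma_X}+K_2q^{\mu s}M^\rho\,\frac{\xi^\rho}{I_X^{(\rho)}}\right).
\]
The functions $\sqrt2/\sigma_X$ and $\xi^\rho/I_X^{(\rho)}$ both have norm $1$ in $L^2((0,\infty),\ccS_X(\xi)\dd\xi)$. Hence~\eqref{fo:main} follows from~\eqref{fo:variance} and the triangle inequality.\hfill$\blacksquare$

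\medskip
\begin{remark}
The proof uses neither smoothness nor analyticity of $\psi$, and $X$ need not be Gaussian.
\end{remark}

\begin{remark}
\label{rem:pair}
If the spectral moment is taken over the whole line, as in~\cite{OT}, then $I_X^{(\rho)}$ becomes $\sqrt2\,I_X^{(\rho)}$. For this weaker statement, everything from~\eqref{fo:identity} to~\eqref{fo:weighted} can be replaced by the single line
\[
|f|\le\sqrt2\,|g|\le\frac{M|t|}{\sqrt{2c_\gamma}}+\sqrt{2C_\gamma}\,n\,.
\]
The purpose of~\eqref{fo:identity} is to remove this factor $\sqrt2$. Some use of cancellation is necessary here: the separate estimates $|\langle g,\psi_{s0}\rangle|\le\int|g|\,w$ and $|\langle\overline g,\psi_{s0}\rangle|\le\int|g|\,w$ do not yield~\eqref{fo:main}, even if $\int|g|\,w$ is computed exactly. An example is given in Appendix~\ref{app:example}.
\end{remark}

\subsection{Extension: a time domain estimate}

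If the numerical value of $K_2$ is not a concern, one may instead use the classical estimate of the wavelet coefficients of a H\"older function (see~\cite[Ch.~6]{Mallat}). We apply it to $t\mapsto X_t$, with the norm $\|Z\|=\Ex{|Z|^2}^{1/2}$.

\begin{proposition}
\label{pr:time}
Let $\psi$ be as in Theorem~\ref{th:main}, and let $0<r\le1$ with $2r+1<\beta$. Let $X$ be any second order process such that $\|X_t\|\le\sigma_X$ and $\|X_t-X_{t'}\|\le\Lambda|t-t'|^r$ for all $t,t'$. Then
\[
\|\varepsilon(s,\tau)\|\le C_aq^{3s/2}\left(K_1\|\gamma''\|_\infty+K_2'q^{(2r-1)s}\|\gamma''\|_\infty^r+K_3\|a'\|_\infty\right),
\]
where
\[
K_2'=\frac{2^{1-r}\beta\Lambda\sqrt{C_\gamma}}{(2r+1)(\beta-2r-1)}\,.
\]
\end{proposition}

The proof consists in taking norms under the integral sign, see Appendix~\ref{app:time}.

\begin{remark}
For a real stationary process, the inequality $|\sin y|\le|y|^r$ gives
\[
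\|X_t-X_{t'}\|^2=8\int_0^\infty\sin^2\left(\pi\xi(t-t')\right)\ccS_X(\xi)\dd\xi\le8\left(\pi^rI_X^{(r)}\right)^2|t-t'|^{2r}\,,
\]
so that one can take $\Lambda=2\sqrt2\,\pi^rI_X^{(r)}$. The choice $r=\rho$ is allowed, since $2\rho+1=3\beta/(\beta+2)<\beta$. It gives~\eqref{fo:main} with $K_2$ multiplied by $\sqrt2\,(1+2/\beta)<3$. When $\beta>3$ and $I_X^{(1)}<\infty$, the choice $r=1$ gives a bound that is linear in $\|\gamma''\|_\infty$, whereas $\rho<1$ in Theorem~\ref{th:main}.
\end{remark}

\section{Conclusions}

We have derived the approximation theorem of~\cite{MT} from a deterministic estimate for one sine wave. The argument rests on two points:
\begin{enumerate}
\item the identities~\eqref{fo:identity}, which control the Jacobian factor, the phase and both signs of the frequency at once;
\item the integral~\eqref{fo:integral}, which supplies the exponent $\rho$ and the three constants.
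\end{enumerate}
Proposition~\ref{pr:time} shows in addition that, up to a numerical factor, the theorem only requires bounded variance and H\"older continuity in mean square.

\appendices

\section{Proof of Proposition~\ref{pr:time}}
\label{app:time}

Take $\tau=0$, let $w$ be as in Section~\ref{sse:proof}, and put $B=a\sqrt{\gamma'}$. By~\eqref{fo:approx},
\[
\varepsilon(s,0)=\int\Big[\big(B(t)-B(0)\big)X_{\gamma(t)}+B(0)\big(X_{\gamma(t)}-X_{\ell(t)}\big)\Big]\overline{\psi_{s0}(t)}\dd t\,.
\]
Minkowski's inequality and~\eqref{fo:taylor} give
\[
\|\varepsilon(s,0)\|\le\sigma_X\left(\frac{C_aM}{2\sqrt{c_\gamma}}+\sqrt{C_\gamma}\,\|a'\|_\infty\right)\int|t|\,w
+C_a\sqrt{C_\gamma}\,\Lambda\left(\frac M2\right)^r\int|t|^{2r}w\,.
\]
The first integral is bounded in~\eqref{fo:moment}. By~\eqref{fo:integral} with $z=1$, $j=2r$ and $k=\beta-2r$, the second is at most $2\beta q^{(2r+1/2)s}/\big((2r+1)(\beta-2r-1)\big)$. The result follows, since $c_a\le C_a$.\hfill$\blacksquare$

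\section{Example for Remark~\ref{rem:pair}}
\label{app:example}

Take $s=\tau=0$, $a=c_a=C_a=1$, and $\gamma(t)=t+M(1-\cos t)$ with $0<M<1$, $c_\gamma=1-M$ and $C_\gamma=1+M$. Let $\sigma_X=1$, and let $\ccS_X$ be supported in $\xi_0\le|\xi|\le\xi_0+1$, where $\xi_0=2/(\pi M)$. We let $M\to0$, and then $\beta\to\infty$. The square root of the right hand side of~\eqref{fo:main} tends to $2\sqrt2/3<1$.

On the other hand, $\omega M\to4$ uniformly for $\xi\in[\xi_0,\xi_0+1]$, so that $|g(t)|\to2|\sin(2-2\cos t)|$. Also, $w$ tends almost everywhere to the indicator function of $(-1,1)$. By dominated convergence, the bound on $\|\varepsilon(0,0)\|$ given by the separate estimates tends to
\[
4\int_0^1\sin(2-2\cos t)\dd t\ \ge\ 4\int_0^1\left(t^2-\frac{t^4}{12}-\frac{t^6}{6}\right)\dd t=\frac{41}{35}>1\,.
\]
Here we used $\sin y\ge y-y^3/6$ for $y\ge0$, and $t^2-t^4/12\le2-2\cos t\le t^2$.

\end{document}
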